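# RANDOMIZED 3-LAYER NEURAL NETWORKS OF QUASI-POLYNOMIAL COMPLEXITY ARE UNIVERSAL NEAR-OPTIMAL CONTROLLERS FOR LIPSCHITZ PLANTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kreinovich and Sirisaengtaksin asked for a single 3-layer network, built from imprecise hardware, that reads a plant and an objective and controls the plant almost optimally. We construct such a network and determine how complex it has to be.

We consider Lipschitz plants of fixed dimension on a fixed time interval, with Lipschitz integral and terminal objectives. The network has no memory. It continuously reads the time, the state, samples of the problem, and random noise. Its complexity accounts for its size, its coefficients, its accuracy, and the rate of its noise. We prove the following.

- A 3-layer network of complexity $\exp(O(\log^2(1/\varepsilon)))$ is $\varepsilon$-optimal in expectation for all plants, objectives, and initial states. Noise is necessary.
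- With at least two state and two control variables, a 3-layer network that *approximates the optimal strategy* needs complexity $\exp(\Omega(\varepsilon^{-1/2}))$.
- In the same dimensions, the least complexity of a universal controller is determined, up to polynomial changes, by the size of certain programs for graph reachability. For plants that can be steered in two independent directions, polynomial complexity is attainable with a fixed number of layers if and only if $\mathrm{NL}\subseteq\mathrm{L/poly}$.

The construction uses the plant as working memory. It also shows that, in a closed loop, three layers can replace any fixed number of layers with polynomial overhead.

## 1. INTRODUCTION

### 1.1. One network for all control problems

Kreinovich and Sirisaengtaksin (1993) proved that 3-layer networks approximate continuous functionals on compact sets, even when neurons and sensors are slightly inaccurate; see also (Chen & Chen, 1993). Their aim was a *universal controller*, which receives the dynamics, the objective, and the current state, and returns a nearly optimal control.

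Their theorem starts from a continuous universal strategy and approximates it. This leaves two questions. Is there a network that actually controls every plant almost optimally? If so, how large and how accurate must it be?

### 1.2. What is known

Approximating general Lipschitz functionals requires exponentially many parameters (Mhaskar & Hahm, 1997; Lanthaler & Stuart, 2023). Lanthaler and Stuart avoid this growth for classical, short-time solutions of Hamilton–Jacobi equations by using a special deep architecture. Xu, Han and Lai (2025) bound the size of deep networks that map problems to controls, assuming that the optimal control depends regularly on a finite-dimensional family of problems. For individual problems, see (Kang & Gong, 2020; Kunisch & Walter, 2023).

There are also reasons to distrust 3-layer networks. They can be exponentially less efficient than 4-layer ones (Hajnal et al., 1993; Eldan & Shamir, 2016). In discrete time, too few layers can prevent stabilization (Sontag, 1992) or efficient near-optimal control (Dong, Luo & Ma, 2019).

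### 1.3. A good controller need not approximate a good strategy

We show that approximating the optimal strategy with three layers is exponentially expensive, and that controlling the plant is much cheaper. Our network stores intermediate results in very small displacements of the plant. It spends a small fraction of the time computing, and the rest applying the result. No regularity of the optimal strategy is assumed. A converse shows that a fixed number of extra layers cannot do substantially better.

Using the environment as memory is an old idea (Peshkin et al., 1999). So is computing with clocked differential equations (Branicky, 1995) or with memoryless feedback (Maass, Joshi & Sontag, 2007). Here the computation has to be done by one hidden layer, with polynomial overhead in precision. Moreover, it runs on a plant that is specified only by the input, may have a single actuator, and must be controlled at the same time.

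### 1.4. How the paper is organized

Section 2 gives the definitions, and Section 3 describes the limits of approximation. Section 4 states the main result. Section 5 characterizes the complexity of universal control, and Section 6 states the underlying simulation theorem. All proofs are collected in Section 7.

## 2. WHAT IS A UNIVERSAL NEAR-OPTIMAL CONTROLLER

Fix $n,p\ge1$ and put $U=[-1,1]^p$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. Lipschitz constants refer to the maximum norm in all arguments together.

**Definition 1.** A *plant* is a 1-Lipschitz map $g:[0,1]\times\mathbb R^n\times U\to[-1,1]^n$. Its trajectories solve $\dot x=g(t,x,u(t))$ with measurable $u$. An *objective* is a functional
$$\int_0^1\ell(t,x(t))\,dt+\varphi(x(1)),$$
where $\ell$ and $\varphi$ are 1-Lipschitz with values in $[-1,1]$. A *problem* consists of a plant, an objective, and an initial state in $[-1,1]^n$. The *regret* of a trajectory is its objective value minus the infimum over all trajectories from the same initial state.

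**Definition 2.** Fix a nondecreasing Lipschitz function $s:\mathbb R\to[0,1]$ such that $s(-X)+1-s(X)=O(X^{-c})$ as $X\to\infty$, for some $c>0$. The logistic function is an example. In a *network*, each hidden neuron applies $s$ to an affine function of the preceding layer, and the output layer is linear. A *3-layer network* has one hidden layer:
$$F(\xi)=\sum_k\beta_k\,s(\langle w_k,\xi\rangle+b_k),\qquad \beta_k\in\mathbb R^p .$$

**Definition 3.** A *noise input* with $B$ levels and period $\tau$, a power of $1/2$, is drawn uniformly from $\{0,1/B,\dots,1-1/B\}$ at each multiple of $\tau$ and is constant in between.

A *controller* is a network $F$ together with a tolerance $\delta>0$. Its inputs are $t$, $x(t)$, the values of $g,\ell,\varphi$ at finitely many fixed points, and finitely many noise inputs.

Its *complexity* is the least $P\ge2$ that bounds the numbers of inputs and neurons, the absolute values of all coefficients, $1/\delta$, and the values $B$ and $1/\tau$ of every noise input.

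**Definition 4.** Let $[F]$ be the output clipped to $U$. A *run* is a random measurable control $u(t)\in U$, with its trajectory, such that $|u(t)-[F]|\le\delta$ at all times. Runs do not anticipate the noise: the values drawn at a given time are independent of one another and of everything before that time.

A controller is *$\varepsilon$-optimal* for a class of plants if, for every problem with a plant in that class, every run has expected regret at most $\varepsilon$.

*Comment.* The tolerance covers imprecise hardware. Suppose that all coefficients, neuron characteristics, readings, and sensor locations are wrong by at most $\delta'\le1$. For a fixed number of layers, the output changes by at most $P^{O(1)}\delta'$. So manufacturing accuracy $P^{-O(1)}$ suffices.

Constants below may depend on $s$ and on the parameters declared fixed.

## 3. APPROXIMATING THE OPTIMAL STRATEGY IS NOT ENOUGH

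**PROPOSITION 1.** *For $\varepsilon<1$, no controller without noise inputs is $\varepsilon$-optimal for all plants, whatever its size and number of layers.*

This is an instance of Buridan's principle (Lamport, 2012), and it is caused by ties between optimal trajectories. The next obstacle is present even when the right decision is unambiguous.

**Definition 5.** For $n,p\ge2$, the *integrator* is the plant $g=(u_1,u_2,0,\dots,0)$. A problem for the integrator with $x(0)=0$ is *$\varepsilon$-clear with answer $\chi=\pm1$* if:

- optimal trajectories exist, and all of them use $u_1=\chi$ almost everywhere on $[0,1/4]$;
- every trajectory with regret less than $\varepsilon$ has $\chi x_1(1/4)>0$.

**THEOREM 1.** *Let $n,p\ge2$ and let $\varepsilon$ be sufficiently small. Suppose that a 3-layer controller satisfies $\chi\,\mathbb E F_1\ge1/2$ at $t=0$, $x=0$ on every $\varepsilon$-clear problem, where $\mathbb E$ is the average over the noise. Then its complexity is at least $\exp(c/\sqrt\varepsilon)$, for an absolute constant $c>0$.*

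## 4. THREE LAYERS SUFFICE FOR UNIVERSAL CONTROL: MAIN RESULT

**THEOREM 2.** *Fix $n,p\ge1$. For every $0<\varepsilon\le1/2$, there is a 3-layer controller of complexity*
$$\exp\big(O(\log^2(1/\varepsilon))\big)$$
*that is $\varepsilon$-optimal for all plants.*

*Remarks.*

1. No controllability, convexity, or uniqueness of optimal trajectories is assumed.
2. The theorem concerns existence, not training. The control switches rapidly, and it needs accurate state measurements without delay and a plant that obeys its description. The constant in the exponent depends on $n$ and $p$.

## 5. GRAPH REACHABILITY DETERMINES THE COMPLEXITY OF UNIVERSAL CONTROL

### 5.1. Two kinds of programs

A *literal* is an input bit, its negation, or a constant.

**Definition 6.** A *line program* is a list of instructions of the form "if the token is at $i$ and this literal is true, move it to $i'$", where $i,i'$ are adjacent integers. The token starts at 0, and the instructions are executed once, in order. The program accepts if the final position is positive. Its size is the number of instructions.

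A *branching program* is a directed acyclic graph with a start node, an accepting sink, and a rejecting sink. Every non-sink node reads one input bit and has an outgoing edge for each value. Its size is the number of nodes.

Line programs are a form of order-preserving branching program. Related planar models are studied in (Allender et al., 2009).

**Definition 7.** Consider the problem of deciding, from the adjacency matrix of a directed graph on $\{1,\dots,m\}$, whether $m$ is reachable from 1. Let $R_1(m)$ be the least size of a line program for it, and $R_2(m)$ the least size of a branching program.

Both quantities are at most $\exp(O(\log^2m))$, by the argument of Savitch (1970) and Lemma 2 below. Reachability is complete for nondeterministic logarithmic space, NL. Polynomial-size branching programs define nonuniform logarithmic space, L/poly. Thus $R_2$ is polynomially bounded exactly when $\mathrm{NL}\subseteq\mathrm{L/poly}$.

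### 5.2. The characterization

**Definition 8.** A plant is *$\sigma$-steerable* if, at every time and state, and for every Euclidean unit vector $d$ in the plane of the first two coordinates,
$$\max_{u\in U}\langle d,g\rangle-\min_{u\in U}\langle d,g\rangle\ge\sigma .$$

**THEOREM 3.** *Fix $n,p\ge2$, $L\ge1$, and $0<\sigma\le1$. Consider either all plants, with $R=R_1$, or all $\sigma$-steerable plants, with $R=R_2$. There is a constant $C$ with the following properties.*

*(a) For $0<\varepsilon\le1/2$, there is an $\varepsilon$-optimal 3-layer controller of complexity at most $\big(R(\lceil\varepsilon^{-C}\rceil)/\varepsilon\big)^C$.*

*(b) Let $m\ge2$ and $\varepsilon\le10^{-7}m^{-4}$. If an $\varepsilon$-optimal controller has at most $L$ hidden layers and complexity $P$, then $R(m)\le(mP)^C$.*

**COROLLARY 1.** *For either class in Theorem 3, the following are equivalent:*

- *there are $\varepsilon$-optimal 3-layer controllers of complexity polynomial in $1/\varepsilon$;*
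- *there are such controllers with some fixed number of layers;*
- *$R$ is polynomially bounded.*

*For steerable plants, these statements hold if and only if $\mathrm{NL}\subseteq\mathrm{L/poly}$.*

*Remark.* Part (b) is not an unconditional superpolynomial lower bound. It does show that replacing $O(\log^2)$ by $o(\log^2)$ in Theorem 2, with any fixed number of layers and $n,p\ge2$, would improve Savitch's bound in the nonuniform setting.

## 6. IN A CLOSED LOOP, THREE LAYERS CAN EXECUTE PROGRAMS

The upper bounds follow from a theorem that also applies to systems with distributed parts.

**Definition 9.** Fix $n'\ge n+1$ and put $Y=[0,1]\times[-2,2]^{n'-1}$. An *$M$-system* has two measured signals.

- The signal $y(t)\in Y$ is 1-Lipschitz. Its first coordinates are $t$ and $x(t)\in\mathbb R^n$, and $\dot x=g(y,u)$ for a 1-Lipschitz map $g:Y\times U\to[-1,1]^n$.
- The signal $w(t)\in[-2,2]^N$, where $1\le N\le M$, has total variation at most $M$ in each coordinate.

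Otherwise the signals may respond to the control in any way that does not anticipate the noise. A controller now reads $y$, $w$, samples of $g$, and noise.

For example, $x$ may describe an actuator, while $w$ lists many temperature readings inside a reactor.

**Definition 10.** A *digital strategy* with $b$ digits is a map $\Psi:[-4,4)^N\to U\cap2^{-b}\mathbb Z^p$ that depends only on the integers $\lfloor2^bw_i\rfloor$. We regard its binary output digits as Boolean functions of the digits of these integers.

**THEOREM 4.** *Fix $n,p,n'$ and $r\in\{1,2\}$. Let $M\ge2$, and let $\Psi$ be a digital strategy with $2^b,N\le M$. Suppose that each output digit has a line program (if $r=1$) or a branching program (if $r=2$) of size at most $M$.*

*Then there is a 3-layer controller of complexity $M^{O(1)}$ with the following property. Take any run on any $M$-system, assumed $(1/M)$-steerable if $r=2$. There are a signal $\tilde w$ with $|\tilde w-w|\le1/M$ and a random set $E\subset[0,1]$ of expected measure at most $1/M$ such that, for $t\notin E$,*
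$$|u(t)-\Psi(\tilde w(t))|\le1/M\quad\text{or}\quad\operatorname{diam}g(y(t),U)\le1/M .$$

In the second alternative, the choice of control hardly affects $\dot x$.

**COROLLARY 2.** *Fix $n,p,n',L$. Let $G(w)$ be a network with $L$ hidden layers whose numbers of inputs and neurons, and whose coefficients, are bounded by $M\ge2$. There is a 3-layer controller of complexity $M^{O(1)}$ all of whose runs on $M$-systems satisfy*
$$\mathbb E\int_0^1\big|\dot x-g(y,[G(w)])\big|\,dt\le1/M .$$

## 7. PROOFS

### 7.1. General comment

Boolean circuits have fan-in two. We use the standard fact (Wegener, 1987) that the following have circuits of depth $O(\log P)$:

- any function of $O(\log P)$ bits;
- selection from a table of $P^{O(1)}$ entries;
- the sum, the minimum, and the position of the minimum of $P^{O(1)}$ numbers with $O(\log P)$ digits.

Consequently, a network with a fixed number of layers, and with size and coefficients at most $P$, can be evaluated to any inverse-polynomial accuracy in depth $O(\log P)$. Indeed, $s$ is Lipschitz, so $O(\log P)$ digits suffice for every intermediate value.

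### 7.2. One hidden layer can make a few adaptive measurements

Consider inputs $\xi\in[-2,2]^{N'}$ with $N'\le P$ and $\xi_1=t$. A *procedure* is a tree of bounded height. Each inner node carries an affine function $A(\xi)$ with coefficients bounded by $P$, and its children are indexed by the integers in $[-4P^2,4P^2]$. Each leaf carries a point of $U$.

A *possible output* at $\xi$ is the label of any leaf reached by choosing, at each node, a child $i$ with $|i-A(\xi)|<1$. By scaling $A$, a procedure can measure an affine function to any inverse-polynomial accuracy.

**LEMMA 1.** *For every procedure there is a 3-layer network $F$, with size and coefficients $P^{O(1)}$, that has the following property. If each coordinate of $\xi(t)$ has total variation at most $P$ on $[0,1]$, then $F(\xi(t))$ is within $1/P$ of a possible output, except on a set of times of measure at most $1/P$.*

*Proof.* 1°. Let $Z=P^{O(1)}$ be the number of nodes plus one. Put $\mu=1/(8PZ)$ and $H=\lceil2P^4Z/\mu\rceil$. The integer
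$$i=\lfloor A(\xi)+Ht\rfloor-\lfloor Ht\rfloor$$
is always a permitted answer.

Let $\psi$ be the trapezoidal function that vanishes outside $(0,1)$ and equals 1 on $[\mu,1-\mu]$. Define
$$f(\xi)=\sum_{l=0}^{H-1}\ \sum_{\text{leaves}}u_{\text{leaf}}\,\psi(Ht-l)\prod_{(A,i)}\psi(A(\xi)+Ht-l-i),$$
where the product runs along the path to the leaf. If $Ht$ and all the numbers $A(\xi)+Ht$ are at distance at least $\mu$ from $\mathbb Z$, then $f(\xi)$ is a possible output.

Each $A(\xi(t))$ has variation at most $P^3$. Hence its oscillation is at most $\mu$ on all but $P^3/\mu$ of the intervals $[l/H,(l+1)/H)$. On an interval with such small oscillation, the distance condition fails for at most a fraction $4\mu$ of the time. The exceptional measure is therefore at most
$$Z\big(4\mu+P^3/(\mu H)\big)\le1/P.$$

2°. It remains to approximate $f$ uniformly. All arguments of $\psi$ lie in an interval of polynomial length. Extend $\psi$ periodically beyond it and take a Fejér sum. Polynomial degree gives any prescribed inverse-polynomial error. Every product has boundedly many factors, so multiplying out gives polynomially many cosines of affine functions, with polynomially bounded coefficients.

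On $[-X,X]$, the function $\cos\theta$ is within $\gamma$ of a staircase with jumps of size at most $\gamma$ at the multiples $\theta_l$ of $\gamma$. Replace each unit step by $s(\lambda(\theta-\theta_l))$. The jumps within $\gamma$ of $\theta$ contribute an error $O(\gamma)$, and the others contribute $O(X(\lambda\gamma)^{-c})$. So polynomial $1/\gamma$ and $\lambda$ suffice. A neuron with zero input weights supplies the constant term. Q.E.D.

### 7.3. Three facts about programs

Instructions as in Definition 6 also make sense on a lattice $T^{-1}\mathbb Z^r$, with moves between lattice neighbors.

**LEMMA 2.**

*(a) Let $G$ have a line program ($r=1$) or a branching program ($r=2$) of size at most $S$. Put $T=2S+4$, and let $a,a'$ be neighbors in $\mathbb Z^r$. There is a list of $O(S^r)$ instructions on $T^{-1}\mathbb Z^r$, all within distance 2 of $a$, whose effect on integer positions is: "if the token is at $a$ and $G$ is true, move it to $a'$".*

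*(b) For either kind of program, substituting programs of size at most $S$ for the inputs of a program of size $S'$ gives a program of size $O(SS')$. A circuit of depth $d\ge1$ has programs of both kinds of size $2^{O(d)}$.*

*(c) There is a list of at most $2W^2$ line instructions, with conditions of the form $\Phi(a)>i$ or $\Phi(a)<i$, that realizes every nondecreasing map $\Phi$ of $\{1,\dots,W\}$ into itself.*

*Proof.* (a) Number the lattice points from $a$ to $a'$ as $0,\dots,T$.

For $r=1$, move unconditionally from 0 to $T/2$, and run the program with $T/2$ as its origin. We may omit instructions at positions that the token cannot reach, so the program acts strictly inside the segment. Then sweep the interior positions greater than $T/2$ to $T$, and the other interior positions to 0.

For $r=2$, put the non-sink nodes at $1,2,\dots$ in topological order, with the start node first. Put the rejecting sink at 0 and the accepting sink at $T$. Begin with an unconditional move from 0 to 1, and then treat the nodes in order. For each outgoing edge, list a conditional step to an adjacent parallel row, unconditional steps along that row, and a step back onto the successor.

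(b) For branching programs, replace each node by a copy of the substituted program. For line programs, apply (a) to each instruction and rescale. To negate a line program, start with the move $0\to1$ and reflect the program about $1/2$. AND and OR have programs of constant size, so the statement about circuits follows by induction.

(c) First take $a=W,\dots,1$. For each $a$ and for $i=a,\dots,W-1$, move from $i$ to $i+1$ if $\Phi(a)>i$. By monotonicity, the instructions for $a$ affect only a token that started at $a$. That token ends at $\max(a,\Phi(a))$.

Next take $a=1,\dots,W$. For $i=a,\dots,2$, move from $i$ to $i-1$ if $\Phi(a)<i$. At this stage, tokens that started below $a$ are at or below $\Phi(a)$, and tokens that started above $a$ are above $a$. Neither kind is affected, and the token that started at $a$ ends at $\Phi(a)$. Q.E.D.

### 7.4. Proof of Theorem 4

**1°. Outline.** We divide time into short *rounds*. In each round, a magnified projection $z\in\mathbb R^r$ of the state serves as the token. The controller computes the required control and moves $z$ onto a moving *lane* reserved for that control. The position of $z$ then tells the network which control to apply. When lanes come close to each other, this information would be lost, so the controller computes it again. The lanes are sparse enough for this to be rare.

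Every parameter below is chosen in terms of earlier ones. Each parameter and its reciprocal can be taken to be $M^{O(1)}$.

**2°. The memory.** Let $c_1,\dots,c_J$ be a dyadic grid in $U$ of spacing between $1/(16M)$ and $1/(8M)$. It contains all values of $\Psi$. Put
$$B=\lceil20M(N+2J+n)\rceil,\qquad \beta=\frac1{2Mn^2(2B)^{n-1}},\qquad a=\frac1{\lceil2J^2/\beta\rceil}.$$
Let $Q\ge100M/a$ be a power of 2.

At the start $t_0$ of a round, noise inputs supply independent uniform values
$$\alpha,\alpha'\in\{0,\dots,B-1\},\qquad\alpha''\in\{0,\dots,D-1\}^r.$$
The prime $D$, the round length $\Delta$, and a scale $h$ will be chosen later.

For $r=1$, let $\Pi x=n^{-1}\sum_{i=1}^n(\alpha/B)^{i-1}x_i$. For $r=2$, let $\Pi x=(x_1,x_2)$. Define
$$v_j(t)=\Pi g(y(t),c_j),\qquad \bar v=\frac1J\sum_jv_j,\qquad z(t)=\frac{\Pi x(t)-(t-t_0)\bar v(t)}h+\alpha''.$$
Within a round we measure time in units of $h$. Each $v_j$ is 1-Lipschitz in the original time. So in the new units $|\dot z|\le3$, and the control $c_j$ gives
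$$\dot z=v_j(t_0)-\bar v(t_0)+O(\Delta).$$

Call the round *active* if two of the vectors $g(y(t_0),c_j)$ differ by at least $1/(2M)$, or if $r=2$. In an inactive round, the second alternative of the theorem holds throughout, provided that $\Delta\le1/(8M)$.

In an active round, with conditional probability at least $1-n/B$,
$$\max_{j,j'}\langle d,v_j(t_0)-v_{j'}(t_0)\rangle\ge\beta\quad\text{for all unit vectors }d\in\mathbb R^r.\tag{1}$$
For $r=2$, this follows from steerability. For $r=1$, use Lagrange interpolation: a polynomial of degree less than $n$ whose absolute value is less than $n\beta$ at $n$ of the points $\alpha/B$ has all coefficients smaller than $n^2\beta(2B)^{n-1}=1/(2M)$.

**3°. The input word.** Let $f$ range over the coordinates of $w$ and of all the vectors $v_j-\bar v$. The *word* is the list of integers $\lfloor Qf+\alpha'/B\rfloor$.

With conditional probability at least $1-(N+2J)/B$,
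$$\operatorname{dist}\big(Qf(t_0-)+\alpha'/B,\ \mathbb Z\big)\ge\frac1{2B}\quad\text{for all }f.\tag{2}$$
Here $v_j-\bar v$ is evaluated at $t_0$ with the current $\Pi$.

Call a round *quiet* if it is not the first and $|w(t)-w(t_0-)|\le1/(8BQ)$ throughout it. By the variation bound, at most $8BQNM+1$ rounds are not quiet. Suppose that a round is quiet, that (2) holds, and that $2\Delta\le1/(8BQ)$. Then the word is constant during the round. Each entry is read correctly from any measurement of $f$ with error at most $1/(8BQ)$.

Set $\tilde w=w+\alpha'/(BQ)$ coordinatewise. A *type* is a pair $(j,q)$ with $1\le j\le J$, $q\in\mathbb Z^r$, and $|q|\le3Q$. Number the types as $(j_k,q_k)$, $1\le k\le K$. The word determines the *true type* $k^*$ by
$$c_{j_{k^*}}=\Psi(\tilde w),\qquad q_{k^*}=\big\lfloor Q(v_{j_{k^*}}-\bar v)+\alpha'/B\big\rfloor .$$
By Section 7.1 and Lemma 2(b), all the conditions "$k^*=k$" have programs of some common size $S=M^{O(1)}$. Put $T=2S+4$ and $\nu=1/(100T)$. These numbers do not depend on $D$, $\Delta$, or $h$.

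**4°. The basic operation.** A *pull* is specified by a radius $R\ge15\nu$ and a $D\mathbb Z^r$-periodic set of centers whose mutual distances exceed $2R+1$. It lasts $\lceil R/a\rceil$ time units and has the following effect.

- If $z$ starts within Euclidean distance $R-\nu$ of a center, it ends within $\nu$ of that center.
- If $z$ starts at distance at least $R+\nu$ from all centers, it *idles*: it returns to its starting point, up to a drift. The sum of these drifts over the round is at most $\nu/10$.

A pull may be conditional on a literal of the word. If the literal is false, $z$ idles. We implement pulls in 6° and 7°.

Say that $z$ is *at* a point if it is within $2\nu$ of it. Neighbors in $T^{-1}\mathbb Z^r$ are $100\nu$ apart. To execute an instruction between two neighbors, use ten conditional pulls of radius $15\nu$. Their centers advance from the first point to the second in steps of $10\nu$. If the literal is true, a token at either endpoint ends at the second one. A token at any other lattice point idles.

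By Lemma 2(a), we can therefore execute the command
$$\text{"if $z$ is at $b$ modulo $D$ and $k^*=k$, move it to the neighbor $b'$"}\tag{3}$$
on $\mathbb Z^r$. This takes a time $T_0=M^{O(1)}$ that does not depend on $D$.

**5°. The schedule of a round.** Choose a prime $D\ge10^3Q^2K^3T_0$ that also exceeds a large constant times $M$. The lane of type $k$ is the sequence
$$z_k(i)=40Qk\,e_1+iq_k\pmod D,\qquad i=0,1,\dots,I,$$
where $I$ is a multiple of $D$, chosen below. The schedule has three parts.

**5.1°. Capture.** List the $4^r$ points of $(D/4)\mathbb Z^r$ modulo $D$ so that consecutive points are $D/4$ apart and the last is 0. Pull toward each in turn, with radius $0.3D$. These balls cover the space, and once a pull captures $z$, so does the next. Thus $z$ ends at 0 modulo $D$, provided that
$$z(t_0)\text{ is at distance at least 1 from the boundaries of all these balls.}\tag{4}$$
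Because of the shift $\alpha''$, condition (4) fails with conditional probability $O(1/D)\le1/(20M)$.

**5.2°. Placement.** For each $k$, execute the commands (3) along a shortest lattice path from 0 to $z_k(0)$. Only the commands with $k=k^*$ have any effect, so $z$ ends at $z_{k^*}(0)$.

Choose $I$ larger than the combined duration of capture and placement.

**5.3°. Travel.** Step $i$, for $0\le i<I$, takes $z$ from $z_{k^*}(i)$ to $z_{k^*}(i+1)$. Call the step *free* if the points $z_k(i)$ are pairwise at least $40Q$ apart in the maximum norm modulo $D$. This property does not depend on the inputs.

In a free step we first *drive* for $Q$ time units: whenever the measured $z$ is within $10Q$ of $z_k(i)$, apply $c_{j_k}$. Since $|\dot z|\le3$, the control so prescribed is always $c_{j_{k^*}}=\Psi(\tilde w)$. By the definition of $q_{k^*}$, the drive ends within Euclidean distance 2 of $z_{k^*}(i+1)$. One pull of radius 3, with all the points $z_k(i+1)$ as centers, completes the step.

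In a step that is not free, execute the commands (3) along a shortest path from $z_k(i)$ to $z_k(i+1)$, for every $k$. This takes at most $6QKT_0$ time units.

**5.4°. Most of the round is spent driving.** Two lanes with the same $q$ are always at least $40Q$ apart. If their vectors $q$ differ, one coordinate of their difference runs through all residues modulo $D$ in every $D$ steps. So at most $80QK^2I/D$ steps are not free. By the choice of $D$, both their number and their total duration are at most $I/2$.

Driving therefore takes at least $IQ/2$ time units. Everything else takes at most
$$I+I/2+3I/a\le5I/a.$$
The fraction of the round not spent driving is at most $10/(Qa)\le1/(10M)$. Let $T_*$ be the total duration of the schedule.

**6°. The feedback rule.** Let $c_0>0$ be a sufficiently small constant. Divide each time unit into equal *ticks* of length $\kappa\le c_0a\nu$. Divide each tick into $J^2$ equal *slots*, indexed by ordered pairs $(j,j')$. During a pull, the rule in slot $(j,j')$ is as follows.

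- If the literal is false, or the measured $z$ lies in none of the balls, apply $c_j$.
- Otherwise let $\hat d$ be the unit vector from the measured $z$ toward the center (any unit vector if they coincide). Measure $\langle\hat d,v_j-v_{j'}\rangle$. Apply $c_j$ if the result is nonnegative, and $c_{j'}$ otherwise.

Together with the driving rule, this is a procedure in the sense of Section 7.2. It first measures $y$ to an accuracy $\rho$, obtaining a point $\hat y$ of the grid of spacing $\rho$, and it reads the noise inputs exactly. The measured time determines the place in the schedule. Once $y$ is replaced by $\hat y$, the remaining quantities are affine functions of $w$ and of the samples $g(\hat y,c_j)$. The procedure measures $z$, at most one entry of the word, and at most one velocity difference. So its height is bounded. In cases not specified above, it outputs $c_1$.

Choose
$$\eta\le\min\Big(\frac{c_0a\kappa}{T_*},\ \frac1{100BQNM^2}\Big).$$
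Let $\Delta\le\eta/100$ be a power of $1/2$, and put $h=\Delta/T_*$. The number of slots in $[0,1]$ is now fixed and polynomial.

Next choose an integer $1/\rho$ large enough for two requirements. All measurement errors, including the error $O(\rho/h)$ in $z$, must be at most $\eta$. The times within $\rho$ of a slot boundary must have total measure at most $\eta h/2$.

Finally, apply Lemma 1 with a polynomial $P\ge2/(\eta h)$ that also bounds the coefficients, the number of inputs, and their variations. Use the tolerance $\delta=1/P$.

In every run, outside a set of measure at most $\eta h$, the actual control is within $2/P$ of a control $c_{j(t)}$ allowed by the rule for the correct slot. On the exceptional set, define $j(t)$ by the rule with exact measurements. Over any one round, in the scaled time,
$$\int\big\|\dot z-\big(v_{j(t)}(t_0)-\bar v(t_0)\big)\big\|=O(\eta T_*)=O(c_0a\kappa).\tag{5}$$

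**7°. The rule implements the schedule.** Consider a quiet round in which (1), (2), and (4) hold. During a tick, $z$ moves by at most $5\kappa$.

If the first case of the rule applies throughout a tick, every $c_j$ is used for the same time, and the nominal displacement is zero. By (5), the total drift is less than $\nu/10$. In particular, a point that starts at distance at least $R+\nu$ from the centers is always measured outside the balls. This proves the idling property.

Now suppose that the literal is true and that a tick starts at a distance between $\nu/2$ and $R-\nu$ from a center. Let $d$ be the initial direction to that center. Then $\hat d=d+O(\kappa/\nu)$ throughout the tick. Up to $O(\kappa/\nu)$, the average nominal velocity in the direction $d$ is
$$\frac1{J^2}\sum_{j,j'}\max\big(\langle d,v_j\rangle,\langle d,v_{j'}\rangle\big)-\langle d,\bar v\rangle=\frac1{2J^2}\sum_{j,j'}|\langle d,v_j-v_{j'}\rangle|\ge\frac\beta{J^2}\ge2a,$$
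where the velocities are taken at $t_0$. By (5), the distance decreases by at least
$$2a\kappa-O(\kappa^2/\nu)-O(c_0a\kappa)\ge a\kappa .$$
A tick that starts within $\nu/2$ of the center ends within $\nu/2+5\kappa$ of it. Hence the pull ends within $\nu$ of the center. Estimate (5) also justifies the description of driving in 5.3°.

**8°. The exceptional set.** Let $E$ be the union of four sets:

- the rounds that are not quiet;
- the active rounds, other than the first, in which (1), (2), or (4) fails;
- the times not scheduled for driving;
- the exceptional set from 6°.

Each has expected measure at most $1/(10M)$. Outside $E$, either the round is inactive or $|u-\Psi(\tilde w)|\le2/P\le1/M$. Q.E.D.

### 7.5. Proof of Corollary 2

The map $[G]$ is $M^{O(1)}$-Lipschitz. By Section 7.1 and Lemma 2(b), it is within $1/(10M)$ of a digital strategy whose digits have line programs of size $M^{O(1)}$. Apply Theorem 4 with $r=1$ and with a sufficiently large power of $M$ in place of $M$. Both of its alternatives make $\dot x$ close to $g(y,\Psi(\tilde w))$. On $E$, the integrand is at most 2. Q.E.D.

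### 7.6. Proofs of Theorems 2 and 3(a)

**1°. Outline.** We need a digital strategy that remains nearly optimal under the errors allowed by Theorem 4. We use extremal aiming (Krasovskii & Subbotin, 1988; Clarke et al., 1997). That method holds an aiming point fixed during a time step, whereas our strategy cannot remember it. We therefore give all candidate points scores and separate the best score from the others by random shifts, in the manner of Miller, Peng and Xu (2013). The same candidate then wins throughout the step.

It suffices to obtain expected regret $O(\varepsilon)$ when $\varepsilon$ is a small power of $1/2$. Put
$$\tau=\varepsilon^4,\qquad\gamma=\tau^2/\varepsilon,\qquad t_k=k\tau,\qquad \mathcal Z=\tau^2\mathbb Z^n\cap[-3,3]^n .$$

Let $V(t,x)$ be the infimum of the remaining objective when starting from $(t,x)$. It is bounded, it is $O(1)$-Lipschitz by Gronwall's inequality, and it satisfies the dynamic programming principle. Set
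$$W(t,x)=\min_{\zeta\in\mathbb R^n}\Big(V(t,\zeta)+\frac{\|x-\zeta\|^2}{2\varepsilon}\Big).$$
Then $W$ is $O(1)$-Lipschitz and $W=V+O(\varepsilon)$. Every $\zeta$ that attains the minimum within $O(\varepsilon)$ satisfies $\|x-\zeta\|=O(\varepsilon)$. For $x\in[-2,2]^n$, restricting $\zeta$ to $\mathcal Z$ increases the minimum by $O(\gamma)$.

**2°. Computing $V$ reduces to reachability.** For finite deterministic problems, the connection with parallel path computations is classical (Papadimitriou & Tsitsiklis, 1987).

Put $\kappa=\tau^2$. Form a graph with vertices $(t,\zeta,c)$, where $t\in\kappa\mathbb Z\cap[0,1]$ and $(\zeta,c)\in\kappa^2\mathbb Z^{n+1}\cap[-5,5]^{n+1}$. Join $(t,\zeta,c)$ to $(t+\kappa,\zeta',c')$ if
$$|c'-c-\kappa\ell(t,\zeta)|\le C_0\kappa^2,\qquad\Big|\zeta'-\zeta-\kappa\sum_{i=0}^n\lambda_ig(t,\zeta,u_i)\Big|\le C_0\kappa^2$$
for some $u_i\in U\cap\kappa\mathbb Z^p$ and some nonnegative $\lambda_i\in\kappa\mathbb Z$ with sum 1. Here $C_0$ is a large constant, and the samples may have errors up to $\kappa$.

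By Carathéodory's theorem, each trajectory starting in $\mathcal Z$, together with its accumulated integral, rounds to a path. Conversely, given a path, apply each $u_i$ for time $\lambda_i\kappa$. The distance $e$ from the path changes in one step to at most $(1+\kappa)e+O(\kappa^2)$, so it remains $O(\kappa)$.

Thus, up to $O(\tau^2)$, the value $V(t_k,\zeta)$ is the least $c'+\varphi(\zeta')$ over the vertices $(1,\zeta',c')$ reachable from $(t_k,\zeta,0)$. The graph has $\varepsilon^{-O(1)}$ vertices. Each edge is computed from the digits of the samples in depth $O(\log(1/\varepsilon))$.

**3°. Random shifts.** Let $\Gamma$ be a positive integer constant, fixed in 5°. Say that a vector $\theta$ *isolates* an integer vector $(A_\zeta)_{\zeta\in\mathcal Z}$ if one of the numbers $A_\zeta-\theta_\zeta$ is smaller than all the others by at least $\Gamma$.

Take independent nonnegative integers $\theta_\zeta$ with $\Pr(\theta_\zeta\ge i)=(1-\varepsilon)^i$. Condition on all coordinates but one. The probability that this coordinate wins by $\Gamma$ is at least $(1-\varepsilon)^\Gamma$ times the probability that it is a minimizer. Summing over $\zeta$, we see that isolation has probability at least $1-\Gamma\varepsilon$. Truncating the shifts at
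$$\Theta=\lceil\varepsilon^{-1}\ln(|\mathcal Z|/\varepsilon)\rceil$$
loses at most another $\varepsilon$.

We need only vectors $A$ with entries $O(1/(\varepsilon\gamma))$, and there are $\exp(\varepsilon^{-O(1)})$ of them. Apply Hoeffding's inequality and a union bound, as in (Newman, 1991). This gives a list of $B'=\varepsilon^{-O(1)}$ truncated vectors such that each $A$ is isolated by all but a fraction $(\Gamma+2)\varepsilon$ of the list. One noise input with period $\tau$ selects $\theta$ from this list.

**4°. The strategy.** For $t_k\le t<t_{k+1}$ and $\zeta\in\mathcal Z$, define
$$H(x,q)=\min_{u\in U}\langle q,g(t_k,x,u)\rangle,$$
$$S_\zeta(t,x)=V(t_k,\zeta)+\frac{\|x-\zeta\|^2}{2\varepsilon}-(t-t_k)\,H\Big(x,\frac{x-\zeta}\varepsilon\Big).$$

Let $w$ consist of $t$, $x$, the samples used in 2°, and the noise input from 3°. Choose $2^b=\varepsilon^{-O(1)}$ with $2^b\ge8B'/\tau^3$. Readings with error at most $2^{1-b}$ then determine $\theta$ exactly and everything else within $\tau^2$. The strategy $\Psi$ does the following.

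- It computes integers $\hat S_\zeta=S_\zeta(t,x)/\gamma+O(1)$.
- It chooses $\zeta$ minimizing $\hat S_\zeta-\theta_\zeta$.
- It returns a grid control that minimizes $\langle(x-\zeta)/\varepsilon,\ g(t_k,x,u)\rangle$ within $O(\tau/\varepsilon)$.

This computation consists of a circuit of depth $O(\log(1/\varepsilon))$, one layer of reachability questions, and another such circuit. By Lemma 2(b), its digits have programs of size $\varepsilon^{-O(1)}R(\varepsilon^{-O(1)})$.

Apply Theorem 4 with $y=(t,x)$ and with $M$ bounding this size, the number of inputs, and $2^b$. In the steerable case, use $r=2$ and also take $M\ge1/\sigma$.

By Markov's inequality, $E$ has measure at most $\tau^2$ with probability at least $1-\varepsilon$. Regret is bounded, so the opposite event contributes $O(\varepsilon)$. The estimates in 5° and 6° are pathwise and assume that $E$ has measure at most $\tau^2$.

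Call a time *regular* if it lies outside $E$ and farther than $\tau^2$ from every $t_k$. At regular times, $\Psi$ uses the correct $k$, and $|\dot x-g(t,x,\Psi(\tilde w))|\le1/M$. The other times have measure at most $3\tau^2$ in each step.

**5°. An isolated winner remains the winner.** Write $x_k=x(t_k)$ and $q_\zeta=(x_k-\zeta)/\varepsilon$. Put
$$I_\zeta(t)=\int_{t_k}^t\big(\langle q_\zeta,\dot x\rangle-H(x_k,q_\zeta)\big)\,dt' .$$
We have $\|q_\zeta\|=O(1/\varepsilon)$ and $|x(t)-x_k|\le\tau$. Expanding the square and using the definition of $H$, we get
$$S_\zeta(t,x(t))=S_\zeta(t_k,x_k)+I_\zeta(t)+O(\gamma),\qquad I_\zeta(t)\ge-O(\gamma).\tag{6}$$
If $\zeta$ has been chosen at all regular times in $[t_k,t)$, then also
$$I_\zeta(t)\le C_1\gamma.\tag{7}$$
Indeed, the integrand is at most $O(\tau/\varepsilon)$ at regular times and $O(1/\varepsilon)$ at the others. None of these constants depends on $\Gamma$.

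Call the step *good* if $\theta$ isolates the vector $\lfloor S_\zeta(t_k,x_k)/\gamma\rfloor$, and let $\zeta^*$ be the winner. Choose $\Gamma$ large enough that, by (6), $\zeta^*$ is chosen at every regular time at which $I_{\zeta^*}(t)\le2C_1\gamma$.

The function $I_{\zeta^*}$ is continuous and starts at 0. If it reached $2C_1\gamma$, then (7) would be violated at the first such time. Hence $\zeta^*$ is chosen at all regular times of the step, and $I_{\zeta^*}(t_{k+1})\le C_1\gamma$.

**6°. A good step is nearly optimal.** The shifts lie in $[0,\Theta]$, and $\gamma\Theta=O(\varepsilon\tau)$. Therefore
$$S_{\zeta^*}(t_k,x_k)\le W(t_k,x_k)+O(\varepsilon\tau).$$
In particular, $\|x_k-\zeta^*\|=O(\varepsilon)$, and $q=q_{\zeta^*}$ has norm $O(1)$.

By dynamic programming, there is a trajectory $\zeta(t)$ from $(t_k,\zeta^*)$ with
$$V(t_{k+1},\zeta(t_{k+1}))+\int_{t_k}^{t_{k+1}}\ell(t,\zeta(t))\,dt\le V(t_k,\zeta^*)+\gamma .$$
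During the step, it stays within $O(\varepsilon)$ of both $x_k$ and $x(t)$. Thus $\langle q,\dot\zeta\rangle\ge H(x_k,q)-O(\varepsilon)$. Use $\zeta(t_{k+1})$ as a candidate in the definition of $W$:
$$\begin{aligned}W(t_{k+1},x_{k+1})+\int_{t_k}^{t_{k+1}}\ell(t,x)\,dt&\le S_{\zeta^*}(t_k,x_k)+\int_{t_k}^{t_{k+1}}\langle q,\dot x-\dot\zeta\rangle\,dt+O(\varepsilon\tau)\\&\le W(t_k,x_k)+O(\varepsilon\tau).\end{aligned}$$

**7°. Conclusion.** In any step, the last inequality holds with $O(\tau)$ in place of $O(\varepsilon\tau)$, because $W$ is Lipschitz. The new $\theta$ is independent of $x_k$, so each step fails to be good with probability $O(\varepsilon)$. Sum over the $1/\tau$ steps and use $W=V+O(\varepsilon)$. The expected regret is $O(\varepsilon)$, which proves Theorem 3(a).

For $r=1$, the argument works for all $n,p\ge1$. Repeated Boolean squaring of the adjacency matrix, with loops added, decides reachability in depth $O(\log^2m)$. Lemma 2(b) gives $R_1(m)\le\exp(O(\log^2m))$, and Theorem 2 follows. Q.E.D.

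### 7.7. An objective can encode a graph

Let $n,p\ge2$. The *delayed integrator* is the integrator with $u_2$ clipped to $|u_2|\le\max(0,t-1/4)$. It is a plant in the sense of Definition 1, and only $x_1$ can move before time $1/4$.

Consider a graph with layers $0,\dots,m$, each a copy of $\{1,\dots,d\}$, and with edges from each layer to the next. Put $\chi=1$ if the last layer is reachable from vertex 1 of layer 0, and $\chi=-1$ otherwise. Set $h=1/(24md)$ and $c=h^2/1000$.

**LEMMA 3.** *There is an objective in which $\varphi$ does not depend on the edges and each value of $\ell$ depends on at most one edge, with the following properties for both integrators and $x(0)=0$.*

- *Every trajectory with regret less than $c$ has $\chi x_1(1/4)>0$.*
- *Optimal trajectories exist, and all of them use $u_1=\chi$ almost everywhere on $[0,1/4]$.*

*Proof.* 1°. We define a moving finite set $Z(t)$ in the plane of $x_1,x_2$. Up to time $1/4$, it consists of the points $(\pm t,0)$. The left point then stays at $(-1/4,0)$. The right point waits at $(1/4,0)$ until time $1/2$.

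Put $p_{ij}=(1/4+(i-1)h,\ (j-1)h)$. Divide $[1/2,1]$ into $m$ equal stages. In each stage, for each pair $(i,j)$, one point of $Z(t)$ moves uniformly from $p_{ii}$ to $p_{ij}$ during the first third. It waits during the second third and moves to $p_{jj}$ during the last third. In the first stage, use only $i=1$. These speeds are at most $1/4$, so both plants can follow the points.

For every absent edge $(i,j)$ of a stage with midpoint $t'$, take the bump
$$\max\big(0,\ h/2-|(t,x)-(t',p_{ij})|\big).$$
The bumps do not overlap. Define
$$\ell=\tfrac13\Big(\min\big(1,\operatorname{dist}(x,Z(t))\big)+\sum\text{bumps}\Big),\qquad\varphi=\min\big(c,\max(0,-x_1)\big).$$
The set $Z(t)$ moves with speed at most 1 in the Hausdorff distance, so both functions are 1-Lipschitz.

2°. Along a trajectory, $\ell$ is 1-Lipschitz in time. If it ever reaches $h/15$, its integral is at least $h^2/450>2c$. So a trajectory with objective value less than $2c$ stays within $h/5$ of $Z(t)$, and all bumps along it are smaller than $h/5$. By continuity, after time $1/4$ it follows either the left point or the right part of $Z(t)$.

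Suppose that it follows the right part and starts a stage near $p_{ii}$. In the first third, $x_1$ cannot leave the neighborhood of its grid value. In the second third, the trajectory stays near one point $p_{ij}$. In the last third, $x_2$ cannot leave the neighborhood of its grid value, so the stage ends near $p_{jj}$. The edge $(i,j)$ is present, since otherwise its bump would exceed $h/2-h/5$ at the midpoint. Hence $\chi=1$.

3°. Following the left point exactly gives the value $c$, and following it within $h/5$ gives at least $c$. Following a path of the graph exactly gives 0. So the optimum is 0 if $\chi=1$ and $c$ otherwise, and the first claim follows. An optimal trajectory has $\ell=0$ throughout. Hence $x_1(1/4)=\chi/4$, which gives the second claim. Q.E.D.

### 7.8. Proof of Theorem 3(b)

**1°.** Given a directed graph on $m$ vertices, use its edges and all loops in each of the first $m-1$ stages. In the last stage, use only the edge $(m,m)$. Apply Lemma 3 with $d=m$. Then $\varepsilon\le c/4$. In every run, the sign of $x_1(1/4)$ therefore decides reachability with probability at least $3/4$.

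We will exhibit a run that, for each fixed realization of the noise, is simulated by a program of size $(mP)^{O(1)}$.

The network is $P^{O(1)}$-Lipschitz. Choose a power $\Delta=P^{-O(1)}$ of $1/2$ that divides $1/4$ and all the noise periods. Take it so small that $\Delta$ times the Lipschitz constant is at most $1/(4P)$. Then $F$ varies by at most $\delta/4$ in a time step of length $\Delta$.

Each sample depends on at most one edge. By Section 7.1, $[F]$ can thus be approximated from the edges and the digits of the state in depth $O(\log(mP))$.

**2°. Steerable plants.** Use the integrator. In each step, hold a dyadic control in $U$ that has $O(\log P)$ digits and is within $1/(4P)$ of the initial value of $[F]$. This is a run.

At the ends of steps, the state lies in a fixed grid of $P^{O(1)}$ points. The digits of the next state have branching programs of size $(mP)^{O(1)}$, by Lemma 2(b). Joining these programs over all times and grid points gives the required program.

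**3°. All plants.** Use the delayed integrator. Before time $1/4$, the state is a single number $x_1$, and the Euler map $x_1\mapsto x_1+\Delta[F]_1$ is nondecreasing.

Take a dyadic grid in $[-1,1]$ of spacing $\varsigma=P^{-O(1)}$ with $\varsigma\le\Delta/(4P)$. Compute an approximation $\Phi_0$ of the Euler map, with values in $\varsigma\mathbb Z$, error at most $\varsigma$, and $|\Phi_0(a)-a|\le\Delta$. The map
$$\Phi(a)=\max_{a'\le a}\Phi_0(a')$$
is nondecreasing and satisfies the same two bounds. Clipping it to $[-1,1]$ does not affect the states reached before time $1/4$.

Hold $u_1=(\Phi(a)-a)/\Delta$ during the step that starts at $a$. Use the exact output for the other components, and for all components after time $1/4$. This is a run. The conditions in Lemma 2(c) have circuits of depth $O(\log(mP))$. Concatenating its instructions over all steps and applying Lemma 2(b), we obtain a line program of size $(mP)^{O(1)}$.

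**4°. Removing the noise.** There are at most $2^{m^2}$ graphs. By Hoeffding's inequality and a union bound, some $O(m^2)$ fixed realizations of the noise give the correct majority answer on all of them (Adleman, 1978). One more application of Lemma 2(b) gives $R(m)\le(mP)^{O(1)}$. Q.E.D.

Corollary 1 follows at once from the two parts of Theorem 3.

### 7.9. Proof of Theorem 1

We use the correlation method of Hajnal et al. (1993).

**1°.** The parity of $\langle a,b\rangle$, for $a,b\in\{0,1\}^k$, is decided by a layered graph with $d=4$ and $m=2k+1$. A vertex records the current parity and one stored bit. Alternate stages store $a_i$, and then add $a_ib_i$ to the parity and clear the stored bit. The last stage keeps only odd parity. Every edge depends on at most one input bit.

By Lemma 3, the resulting problems are $\varepsilon$-clear for some $k=\Omega(\varepsilon^{-1/2})$. Their answer is $\chi=-(-1)^{\langle a,b\rangle}$.

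**2°.** Every sample is an affine function of one bit. So, for fixed noise and at $t=0$, $x=0$, each neuron has the form $s(A(a)+B(b))$. This is the average, over $\theta\in[0,1]$, of the indicators of the sets $\{s(A+B)>\theta\}$.

Order the rows $a$ by $A(a)$. The rows of each such set are then nested. Divide them into $q=2^{\lfloor k/4\rfloor}$ equal consecutive blocks. The set is a disjoint union of $q$ rectangles and a remainder of density at most $1/q$.

The matrix $\chi$ has orthogonal rows, so its correlation with the indicator of any rectangle is at most $2^{-k/2}$ in absolute value. Its correlation with any neuron is therefore at most
$$q2^{-k/2}+1/q\le3\cdot2^{-k/4}.$$

**3°.** There are at most $P$ neurons, with output coefficients bounded by $P$. Averaging the hypothesis over $a$ and $b$ gives $1/2\le3P^22^{-k/4}$. Q.E.D.

### 7.10. Proof of Proposition 1

Take $g=(u_1,0,\dots,0)$, $\ell=0$, and $\varphi=-\min(|x_1|,1)$. From each initial state $(a,0,\dots,0)$ with $|a|\le1$, the optimal value is $-1$.

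Consider the run $u=[F]$. This feedback is Lipschitz, so $x_1(1)$ depends continuously on $a$. It is nonnegative for $a=1$ and nonpositive for $a=-1$. Hence it vanishes for some $a$, and that run has regret 1. Q.E.D.

## 8. CONCLUSIONS

For Lipschitz plants of fixed dimension and Lipschitz integral and terminal objectives, the universal 3-layer controller sought by Kreinovich and Sirisaengtaksin exists, provided that it may read a clock and random noise. Its size is quasi-polynomial in $1/\varepsilon$, and its hardware needs $O(\log^2(1/\varepsilon))$ bits of accuracy.

With at least two state and two control variables, we also know the limits of this approach:

- Approximating the optimal strategy with three layers requires complexity exponential in $\varepsilon^{-1/2}$.
- If any fixed number of layers permits universal control with polynomial complexity, then three layers do.
- For steerable plants, this happens exactly when $\mathrm{NL}\subseteq\mathrm{L/poly}$.
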